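# A short proof for the greedy algorithm for the transportation problem with capacity constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Transportation problem; Greedy algorithm; Duality; Supermodularity

## Abstract

Liu proposed a greedy algorithm for the dual of the transportation problem with warehouse capacities. We derive its correctness from one counting inequality. For nonnegative real data and any tie-breaking, the algorithm can stop only at an optimum. With the step rule read so that steps are positive, it does stop on every feasible instance, provided that the costs are rational or that a minimal steepest set is always chosen (or always a maximal one). Two examples show that termination can fail without these qualifications.

## 1. Introduction

Let $\mathcal M$ be a finite nonempty set of warehouses with capacities $k_i\ge0$, and let $\mathcal N$ be a finite set of locations with demands $d_j\ge0$. A unit shipped from $i$ to $j$ costs $c_{ij}\ge0$. A cheapest shipping plan solves

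$$
\min_{x\ge0}\ \sum_{i,j}c_{ij}x_{ij}\quad\text{s.t.}\quad \sum_jx_{ij}\le k_i\ \ (i\in\mathcal M),\qquad \sum_ix_{ij}\ge d_j\ \ (j\in\mathcal N),\tag{1}
$$

whose dual is

$$
\max_{u,v\ge0}\ \sum_jd_jv_j-\sum_ik_iu_i\quad\text{s.t.}\quad v_j-u_i\le c_{ij}\ \ (i\in\mathcal M,\ j\in\mathcal N).\tag{2}
$$

The algorithm of Liu [6] starts at $u=0$ and repeatedly raises a steepest set of coordinates by a common amount. Theorem 1 of [6] makes three claims: the output is optimal, failure to stop means that (2) is unbounded and (1) is infeasible, and each steepest set maximizes a supermodular function. The optimality proof there uses two set functions, for raising and for lowering prices, and traces a hypothetical improving set backwards through the run. No argument for termination is given.

Methods of this kind are older. Hassin [5] gave a dual steepest ascent algorithm for minimum cost flow, and Fujishige et al. [4] extended its monotonicity properties to polyhedral L-concave functions. The ascending auctions of Demange et al. [3] and Ausubel [1] are close relatives. Murota and Shioura [8] analyze such auctions, with integer prices, through $L^\natural$-convexity. The closest argument to ours is that of Ben-Zwi [2], for integer prices and unit steps. He shows from submodularity of the Lyapunov function that no underdemanded set ever appears, and then applies a separately proved characterization of equilibria.

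We borrow three ideas: the invariant of [2] in a complemented form, the nesting of successive steepest sets from [4,5], and the level-set formula of Lovász [7]. The simplification is that one inequality, (4) below, gives the invariant, the nesting and supermodularity together. It is proved by counting demand locations. We need only one set function, and we use neither concavity nor supermodularity of the dual objective, nor the existence of an optimum. The only outside result used is weak duality.

We prove the first and third claims of [6] without restriction. The second is false as printed (Examples 1 and 2). After correcting the step rule, we prove it for rational costs with any tie-breaking, and for real costs with minimal or maximal steepest sets.

## 2. The greedy algorithm

For $u\ge0$, put

$$
v_j(u)=\min_i\{c_{ij}+u_i\},\qquad S_j(u)=\arg\min_i\{c_{ij}+u_i\}.
$$

Since $d\ge0$, the vector $v(u)$ is a best feasible choice of $v$. So (2) amounts to maximizing

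$$
f(u)=\sum_jd_jv_j(u)-\sum_ik_iu_i\tag{3}
$$

over $u\ge0$. For $A\subseteq\mathcal M$, let $e_A$ be its indicator vector, and define

$$
\sigma_u(A)=\{j: S_j(u)\subseteq A\},\qquad 
\Delta_u(A)=\sum_{j\in\sigma_u(A)}d_j-\sum_{i\in A}k_i,
$$

$$
\tau_u(A)=\min\{c_{ij}+u_i-v_j(u): j\in\sigma_u(A),\ i\notin A\},
$$

where $\min\emptyset=\infty$. Thus $\tau_u(A)>0$, and it is the amount by which the prices in $A$ can rise before a location leaves $\sigma_u(A)$. The following lemma is proved in the Appendix.

**Lemma 1.** *Let $u'=u+te_A$, where $t$ is finite and $0\le t\le\tau_u(A)$.*

(1) *$f(u')=f(u)+t\Delta_u(A)$.*

(2) *$\sigma_{u'}(A)\subseteq\sigma_u(A)$, with equality if and only if $t<\tau_u(A)$.*

(3) *For every $B\subseteq\mathcal M$,*

$$
\Delta_u(A)+\Delta_{u'}(B)\le\Delta_u(A\cup B)+\Delta_u(A\cap B).\tag{4}
$$

**Algorithm 1.** Start at $u=0$ and repeat the following steps.

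(1) Choose a set $A$ that maximizes $\Delta_u$. If $\Delta_u(A)\le0$, stop and return $u$.

(2) Replace $u$ by $u+\tau_u(A)e_A$.

If $\tau_u(A)=\infty$ in step (2), the run follows an infinite ray and does not stop at any vector.

The step length printed in [6] is $\sup\{t:\sigma_{u+te_A}=\sigma_u\}$. We read this equality as holding at the chosen set $A$, which gives $\tau_u(A)$. Requiring the entire maps to agree gives a step in $[0,\tau_u(A)]$, and that step can be zero.

**Example 1.** Take $k=(1,2)$, $d=(2,1)$, $c_{21}=1$, and all other costs zero. This instance is feasible, and the unique maximizer of $\Delta_0$ is $A=\{1\}$, with value $1$. We have $\sigma_0(\{2\})=\emptyset$, whereas $2\in\sigma_{te_A}(\{2\})$ for all $t>0$. If the entire maps must agree, the algorithm stays at $0$ forever.

**Theorem 1.** *Let the capacities, demands and costs be nonnegative reals.*

(1) *If Algorithm 1 stops at $u$, then $(u,v(u))$ is optimal for the dual problem. This holds for any tie-breaking, and also for any step lengths in $[0,\tau_u(A)]$.*

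(2) *Suppose that one of the following holds:*

- (a) *the costs are rational;*
- (b) *the chosen maximizer is always inclusion-minimal, or always inclusion-maximal (as happens when it is always unique).*

*If Algorithm 1 does not stop, then the dual problem is unbounded and the primal problem is infeasible.*

(3) *The function $\Delta_u$ maximized in each iteration is supermodular.*

**Proof.** Part (3) is inequality (4) with $t=0$. Moreover, if $A$ maximizes $\Delta_u$, then each term on the right of (4) is at most $\Delta_u(A)$. Hence every step from $u$ to $u'$ satisfies

$$
\Delta_{u'}(B)\le\min\{\Delta_u(A\cup B),\ \Delta_u(A\cap B)\}\qquad\text{for all }B\subseteq\mathcal M.\tag{5}
$$

*Part (1).* Let $D=\sum_jd_j-\sum_ik_i$. Throughout the run,

$$
\Delta_u(B)\le D\quad\text{whenever }B\supseteq\{i:u_i=0\}.\tag{6}
$$

Indeed, at $u=0$ the only such set is $\mathcal M$, and $\Delta_0(\mathcal M)=D$. If $B$ contains the zero coordinates of $u'$, then $A\cup B$ contains those of $u$, so (5) carries (6) from $u$ to $u'$.

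Suppose the algorithm stops at $u$, and let $w\ge0$ be arbitrary. Put

$$
T=\max_iu_i,\qquad h=w+Te_{\mathcal M}-u\ge0,\qquad B_s=\{i:h_i>s\}.
$$

Then $f(u+h)=f(w)+TD$ by (3), and $v_j(u+h)\le v_j(u)+h_i$ for each $i\in S_j(u)$. Therefore

$$
f(w)+TD-f(u)\ \le\ \sum_jd_j\min_{i\in S_j(u)}h_i-\sum_ik_ih_i\ =\ \int_0^\infty\Delta_u(B_s)\,ds.
$$

The equality holds because $i\in B_s$ exactly when $s<h_i$, and $j\in\sigma_u(B_s)$ exactly when $s<\min_{i\in S_j(u)}h_i$. For $s<T$, the set $B_s$ contains every zero coordinate of $u$, so the integrand is at most $D$ by (6). For $s\ge T$, it is at most $0$ by the stopping rule. The integral is thus at most $TD$, and $f(w)\le f(u)$.

*Part (2).* All values $\Delta_u(A)$ lie in one finite set, since each is a sum of demands minus a sum of capacities. By Lemma 1(1), there is a fixed $\eta>0$ such that moving a distance $t$ in any iteration raises $f$ by at least $\eta t$. If the total step length is infinite, then $f$ is unbounded, and the primal problem is infeasible by weak duality. It remains to exclude an infinite sequence of steps of finite total length.

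Under (a), let $q$ be a common denominator of the costs. By induction, all coordinates and step lengths are multiples of $1/q$. Every step therefore has length at least $1/q$, which excludes such a sequence.

Under (b), let $u^n$ and $A_n$ be the successive vectors and sets. By (5), the values $\Delta_{u^n}(A_n)$ are nonincreasing, hence eventually constant. From then on, (5) with $B=A_{n+1}$ shows that $A_n\cap A_{n+1}$ and $A_n\cup A_{n+1}$ both maximize $\Delta_{u^n}$. This forces $A_n\subseteq A_{n+1}$ under the minimal rule, and $A_n\supseteq A_{n+1}$ under the maximal rule. In either case $A_n$ is eventually a fixed set $A$. By Lemma 1(2), the finite set $\sigma_{u^n}(A)$ then shrinks strictly at every step, which is impossible. $\square$

The next example shows that the hypothesis of part (2) cannot simply be deleted. It adapts the golden-ratio device familiar from nonterminating runs of the Ford–Fulkerson method (see Zwick [9]).

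**Example 2.** Let $\rho=(\sqrt5-1)/2$, so that $1-\rho=\rho^2$. Take locations $j=0,1,2,3$ with unit demands, and two warehouses $p_j,q_j$ for each. The warehouses $q_0,p_1,p_2,p_3$ have capacity $1$, and the others have capacity $0$. Serving $j$ from $p_j$ costs $0$. Serving $j$ from $q_j$ costs $3,1,\rho,0$ for $j=0,1,2,3$, respectively. All other costs are $5$. The instance is feasible.

Write $g_j=c_{q_jj}+u_{q_j}-u_{p_j}$ and $T_n=\rho+\dots+\rho^n<2$. We construct a run in which, after $n$ steps, all $u_i\le T_n$ and

$$
g_0=3-T_n,\qquad (g_a,g_b,g_r)=(\rho^n,\rho^{n+1},0)
$$

for some ordering $(a,b,r)$ of $1,2,3$. This holds for $n=0$.

In such a state, $S_j(u)=\{p_j\}$ for $j=0,a,b$, and $S_r(u)=\{p_r,q_r\}$. If a location $j\ne0$ lies in $\sigma_u(B)$, its demand is offset by the capacity of $p_j\in B$. Hence $\Delta_u(B)\le1$ for every $B$. The set $A=\{p_0,p_a,p_b,q_r\}$ attains this bound, and $\tau_u(A)=\rho^{n+1}$. After this step,

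$$
g_0=3-T_{n+1},\qquad (g_r,g_a,g_b)=(\rho^{n+1},\rho^{n+2},0).
$$

So the run never stops, although the primal problem is feasible.

**Corollary 1.** *Under (a) or (b), Algorithm 1 returns a dual optimum if and only if $\sum_jd_j\le\sum_ik_i$. With integer costs, this optimum is integral.*

Indeed, the inequality makes the primal problem feasible, so Theorem 1 applies. Conversely, stopping requires $D=\Delta_u(\mathcal M)\le0$. Integrality is the case $q=1$ above.

Rule (b) can be followed on every instance, and it still requires only supermodular maximization. For sufficiently small $\varepsilon>0$, a maximizer of the supermodular function $\Delta_u(A)-\varepsilon|A|$ is an inclusion-minimal maximizer of $\Delta_u$. With this choice, the conclusion of [6] that a greedy algorithm solves the dual problem holds for all nonnegative real data.

## Appendix

**Proof of Lemma 1.** If $j\in\sigma_u(A)$, the cheapest warehouses for $j$ all rise by $t$, and they remain cheapest because $t\le\tau_u(A)$. Otherwise, $j$ has cheapest warehouses outside $A$, and these remain cheapest at an unchanged price. Thus

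$$
\begin{aligned}
j\in\sigma_u(A):&\quad v_j(u')=v_j(u)+t, &&S_j(u')\supseteq S_j(u);\\
j\notin\sigma_u(A):&\quad v_j(u')=v_j(u), &&S_j(u')\supseteq S_j(u)\setminus A\ne\emptyset.
\end{aligned}\tag{7}
$$

(1) Substitute (7) into the definition of $f$.

(2) By (7), no location enters $\sigma_u(A)$. A location $j\in\sigma_u(A)$ stays exactly when $c_{ij}+u_i>v_j(u)+t$ for all $i\notin A$. All of them stay exactly when $t<\tau_u(A)$.

(3) Let $j\in\sigma_{u'}(B)$. By (7), $S_j(u)\subseteq A\cap B$ if $j\in\sigma_u(A)$, and $S_j(u)\subseteq A\cup B$ otherwise. Since also $\sigma_u(A)\subseteq\sigma_u(A\cup B)$, we obtain

$$
\sigma_u(A)\cap\sigma_{u'}(B)\subseteq\sigma_u(A\cap B),\qquad
\sigma_u(A)\cup\sigma_{u'}(B)\subseteq\sigma_u(A\cup B).
$$

So each $d_j\ge0$ is counted at least as often on the right of (4) as on the left. Each $k_i$ is counted equally often on both sides. $\square$

## References

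[1] L.M. Ausubel, An efficient dynamic auction for heterogeneous commodities, *Amer. Econ. Rev.* 96 (3) (2006) 602–629.

[2] O. Ben-Zwi, Walrasian's characterization and a universal ascending auction, arXiv:1605.03826.

[3] G. Demange, D. Gale, M. Sotomayor, Multi-item auctions, *J. Polit. Econ.* 94 (4) (1986) 863–872.

[4] S. Fujishige, K. Murota, A. Shioura, Monotonicity in steepest ascent algorithms for polyhedral L-concave functions, *J. Oper. Res. Soc. Japan* 58 (2) (2015) 184–208.

[5] R. Hassin, The minimum cost flow problem: a unifying approach to dual algorithms and a new tree-search algorithm, *Math. Program.* 25 (1983) 228–239.

[6] F. Liu, A greedy algorithm for solving ordinary transportation problem with capacity constraints, *Oper. Res. Lett.* 45 (2017).

[7] L. Lovász, Submodular functions and convexity, in: *Mathematical Programming: The State of the Art*, Springer, Berlin, 1983, pp. 235–257.

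[8] K. Murota, A. Shioura, Extension of excess demand ascending auction to multi-demand bidder model by discrete convex analysis approach, arXiv:2604.27765, 2026.

[9] U. Zwick, The smallest networks on which the Ford–Fulkerson maximum flow procedure may fail to terminate, *Theoret. Comput. Sci.* 148 (1995) 165–170.
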